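\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{float}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}

\title{A staircase proof of the two-stage finite-mixture representation for species sampling processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Species sampling processes supply many of the discrete priors used in Bayesian nonparametrics. Mena, Merkatas, Nicoleris and Rodr\'iguez showed that each proper one is an exact average of finitely supported measures, obtained by truncating at a random index and reweighting. Their two proofs expand the average as a double series, interchange the sums and evaluate a telescoping tail. We replace these steps by one observation: the two sides of the identity are the area of the same staircase, cut into columns and into rows. The argument gives the theorem at full strength, including the normalization of the law of the truncation index.
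\end{abstract}

\noindent{\small\textbf{Keywords:} Bayesian nonparametrics; random probability measure; random truncation; slice sampling; summation by parts.}

\section{Introduction}

A discrete random probability measure usually has infinitely many atoms, while an algorithm can handle only finitely many. The tension is already present for the Dirichlet process \citep{Ferguson1973} and persists across the class of \emph{species sampling processes} (SSPs) of \citet{Pitman1996}. A \emph{proper} SSP on a Polish space $(\XX,\mathcal B_{\XX})$ can be written as
\begin{equation}\label{eq:ssp}
G(A)=\sum_{j=1}^\infty w_j\,\delta_{\theta_j}(A),\qquad A\in\mathcal B_{\XX}.
\end{equation}
The random weights $\boldsymbol w=(w_j)_{j\ge1}$ are nonnegative and sum to one almost surely (a.s.), and the atoms $\boldsymbol\theta=(\theta_j)_{j\ge1}$ are independent draws from a diffuse law $G_0$, independent of $\boldsymbol w$.

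Slice samplers make \eqref{eq:ssp} finite through a latent variable that hides all but finitely many atoms \citep{Walker2007}. In the version of \citet{Kalli2011}, this variable is compared with a sequence $\xi_j\downarrow0$. Starting from that device, \citet[Theorem~1]{Mena2025} proved that $G$ is the average, over a random index $K$ with an explicit law, of the measure that puts weights proportional to $w_j/\xi_j$ on the first $K$ atoms. Their proof applies Tonelli's theorem and a telescoping series twice, once to normalize the law of $K$ and once to compute the average. The shortest proof known to us is that of \citet[Theorem~2.1]{Mena2026}. It sums the telescoping series, verifies a joint law for $K$ and an atom label, and concludes with Tonelli's theorem.

We give a proof with no double series, no telescoping and no joint law. The terms of \eqref{eq:ssp} are the areas of the columns of a planar staircase, and the terms of the average are the areas of its rows.

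Measuring a staircase in two directions is an old idea. It is the usual picture for Abel's summation by parts and for conjugate Ferrers diagrams, and horizontal sections of the region under a graph are the basis of slice sampling \citep{Neal2003}. For decreasing weights and $\xi_j=w_j$, the representation is the discrete Khintchine theorem on mixtures of uniform laws; see \citet{Jones2022}. The contribution here is the choice of a staircase, with heights $\xi_j$ and widths $\xi_j^{-1}w_j\delta_{\theta_j}(A)$, for which this classical picture is the entire proof.

\section{From columns to rows}

The following statement contains Theorem~1 of \citet{Mena2025}, in which $\boldsymbol\xi$ is also required to be strictly decreasing and bounded by one.

\begin{theorem}\label{thm:main}
Let $G$ be a proper SSP as in \eqref{eq:ssp}, and let $\boldsymbol\xi=(\xi_j)_{j\ge1}$ be a possibly random sequence that is a.s.\ positive, nonincreasing and convergent to zero. For $k\ge1$ put
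\[
s_k=\sum_{j=1}^k\frac{w_j}{\xi_j},\qquad
p_k=(\xi_k-\xi_{k+1})\,s_k,\qquad
G_k^\star=\frac1{s_k}\sum_{j=1}^k\frac{w_j}{\xi_j}\,\delta_{\theta_j},
\]
with $G_k^\star=\delta_{\theta_1}$ if $s_k=0$. Then, almost surely, $\PP(K=k\mid\boldsymbol w,\boldsymbol\xi)=p_k$ defines a probability mass function on $\{1,2,\ldots\}$, and
\begin{equation}\label{eq:main}
\sum_{k=1}^\infty p_k\,G_k^\star(A)=G(A)\qquad\text{for all }A\in\mathcal B_{\XX}.
\end{equation}
\end{theorem}

The convention for $s_k=0$ follows \citet{Mena2026} and concerns only indices with $p_k=0$. The sequence $\boldsymbol\xi$ may depend on the weights in any way.

\begin{proof}
Fix a realization satisfying the hypotheses and a set $A$. Let $x_0=0$ and
\[
x_k=s_kG_k^\star(A)=\sum_{j=1}^k\frac{w_j}{\xi_j}\,\delta_{\theta_j}(A),
\qquad
S=\bigcup_{k\ge1}\,(0,x_k]\times(0,\xi_k].
\]
The widths of these rectangles are nondecreasing and their heights are nonincreasing. Hence the part of the $k$th rectangle that lies
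\begin{itemize}
\item in no earlier rectangle is the column $(x_{k-1},x_k]\times(0,\xi_k]$, of area $w_k\,\delta_{\theta_k}(A)$;
\item in no later rectangle is the row $(0,x_k]\times(\xi_{k+1},\xi_k]$, of area $p_k\,G_k^\star(A)$.
\end{itemize}
Each point of $S$ lies in a first rectangle and, since $\xi_k\to0$, in a last one. So the columns partition $S$, as do the rows, and equating their total areas gives \eqref{eq:main}. Finally $p_k\ge0$, and \eqref{eq:main} with $A=\XX$ reads $\sum_kp_k=1$.
\end{proof}

\begin{figure}[H]
\centering
\begin{tikzpicture}[font=\footnotesize]
\begin{scope}
\fill[blue!15] (1.6,0) rectangle (3.4,1.5);
\foreach \xl/\xr/\yt in {0/1/3, 1/1.6/2.2, 1.6/3.4/1.5, 3.4/4.1/0.85, 4.1/4.9/0.5}
  {\draw (\xl,0) rectangle (\xr,\yt);}
\draw[->] (0,0)--(5.9,0);
\draw[->] (0,0)--(0,3.4);
\draw[dotted] (0,1.5)--(1.6,1.5);
\node at (2.5,0.75) {$w_k\delta_{\theta_k}(A)$};
\node at (5.35,0.15) {$\cdots$};
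\node[below] at (1.6,0) {$x_{k-1}$};
\node[below] at (3.4,0) {$x_k$};
\node[left] at (0,1.5) {$\xi_k$};
\node[left] at (0,3) {$\xi_1$};
\end{scope}
\begin{scope}[xshift=7.6cm]
\fill[blue!15] (0,0.85) rectangle (3.4,1.5);
\foreach \xr/\yb/\yt in {1/2.2/3, 1.6/1.5/2.2, 3.4/0.85/1.5, 4.1/0.5/0.85, 4.9/0.3/0.5}
  {\draw (0,\yb) rectangle (\xr,\yt);}
\draw[->] (0,0)--(5.9,0);
\draw[->] (0,0)--(0,3.4);
\draw[dotted] (3.4,0)--(3.4,0.85);
\node at (1.7,1.17) {$p_kG_k^\star(A)$};
\node at (2.4,0.14) {$\cdots$};
\node[below] at (3.4,0) {$x_k$};
\node[left] at (0,0.85) {$\xi_{k+1}$};
\node[left] at (0,1.5) {$\xi_k$};
\node[left] at (0,3) {$\xi_1$};
\end{scope}
\end{tikzpicture}
\caption{The staircase $S$. Its area is $G(A)$ by columns (left) and $\sum_kp_kG_k^\star(A)$ by rows (right).}
\label{fig:stair}
\end{figure}

Figure~\ref{fig:stair} also locates the work that has been saved. Superimposing its two panels cuts $S$ into cells indexed by pairs $j\le k$, with areas $(\xi_k-\xi_{k+1})\,\xi_j^{-1}w_j\,\delta_{\theta_j}(A)$. These are the terms of the double series of \citet{Mena2025,Mena2026}. In effect, those proofs break each row into cells, regroup the cells by Tonelli's theorem, and reassemble each column by a telescoping series. A column is already a rectangle, so its area is a single product and the cells are never needed.

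\begin{remark}
The only outside facts used are the area of a rectangle and the countable additivity of area. Even finite additivity is enough, at the cost of one limit. The part of $S$ above height $\xi_{n+1}$ consists of the first $n$ rows, and also of the tops of the first $n$ columns, so
\[
\sum_{k=1}^np_k\,G_k^\star(A)=\sum_{j=1}^n\Big(1-\frac{\xi_{n+1}}{\xi_j}\Big)w_j\,\delta_{\theta_j}(A).
\]
The right side is at most $G(A)$, and its lower limit as $n\to\infty$ is at least $\sum_{j\le m}w_j\delta_{\theta_j}(A)$ for every $m$. It therefore tends to $G(A)$.
\end{remark}

For stick--breaking weights, the columns can be given the stick fractions as their widths. This recovers Corollary~1 of \citet{Mena2025}.

\begin{corollary}
Let $G$ be a proper SSP with $w_j=v_j\prod_{l<j}(1-v_l)$, where $v_j\in(0,1)$ a.s. Then Theorem~\ref{thm:main} applies to $\xi_j=\prod_{l<j}(1-v_l)$, with
\[
p_k=w_k\sum_{j=1}^kv_j,\qquad
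G_k^\star=\frac{\sum_{j=1}^kv_j\,\delta_{\theta_j}}{\sum_{j=1}^kv_j}.
\]
\end{corollary}

\begin{proof}
Here $\xi_j>0$, $w_j/\xi_j=v_j$ and $\xi_j-\xi_{j+1}=w_j$. In particular $\xi_j=1-\sum_{l<j}w_l\downarrow0$.
\end{proof}

In the geometric case $v_j\equiv v$, the staircase for $A=\XX$ has columns of equal width, and $G_k^\star$ is uniform on the first $k$ atoms. The row areas give $\sum_kk\,v^2(1-v)^{k-1}=1$. Up to a constant factor, this is the series summed pictorially by \citet{Swain1994}.

\section{Simulation via the staircase}

The version of the theorem in \citet{Mena2026} includes a sampling statement: drawing $K$, and then a label $j\le K$ with probability proportional to $w_j/\xi_j$, returns label $j$ with probability $w_j$. This too can be read from the staircase. Fix a realization of $(\boldsymbol w,\boldsymbol\theta,\boldsymbol\xi)$ and take $A=\XX$, so that $x_k=s_k$ and $S$ has area one. All probabilities below are conditional on this realization.

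\begin{proposition}
Let $(Y,U)$ be uniform on $S$, and let $J$ and $K$ be the indices of its column and its row. Then $\PP(J=j)=w_j$, so that $\theta_J\sim G$. Moreover $\PP(K=k)=p_k$ and, whenever $p_k>0$,
\[
\PP(J=j\mid K=k)=\frac{w_j/\xi_j}{s_k},\qquad j=1,\ldots,k.
\]
\end{proposition}

\begin{proof}
The marginal probabilities are the column and row areas. Given $K=k$, the coordinate $Y$ is uniform on $(0,s_k]$, and $J=j$ exactly when $Y$ falls in $(x_{j-1},x_j]$, an interval of length $w_j/\xi_j$.
\end{proof}

Given $J=j$, the height $U$ is uniform on $(0,\xi_j]$, so it is the slice variable of \citet{Kalli2011}. The law of $(J,K)$ is the joint law that \citet{Mena2026} write down and then verify. Here both come from one uniform point.

\section{Conclusions}

The two-stage representation of a proper SSP says that a staircase has the same area by rows as by columns. The theorem is due to \citet{Mena2025}, and its existing proofs are already elementary. The present argument removes their series manipulations and accounts for each ingredient of the statement. When $A=\XX$, the ratio $w_j/\xi_j$ is the width that gives a column of height $\xi_j$ the area $w_j$, the constant $s_k$ is the length of the $k$th row, and $p_k$ is the area of that row. The hypothesis $\xi_k\to0$ is used once, to ensure that the rows reach the bottom of the staircase.

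\end{document}
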